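# Sharp Reinforcement Times for One-Trial Conditioning in Hebbian Networks of Identical Phase Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the phase-oscillator model of stimulus-response learning, a reinforcement of finite duration leaves part of the earlier couplings in place. We ask how long it must last if no rival response is to survive. We treat $n$ identical, all-to-all coupled oscillators whose couplings start at zero and whose phases are held at the reinforced pattern during reinforcement. For every $n\ge3$, a single stable state remains after every possible history if and only if the last reinforcement lasts at least $\ln3$ time constants of the learning rule. For any shorter duration, repeating one suitable earlier pattern leaves at least a constant times $\sqrt n$ attractors when $n$ is large. The critical duration is $\ln2$ when all patterns consist of in-phase and antiphase relations. It is also $\ln 2$, as $n\to\infty$, for a fixed number of independent uniformly random patterns reinforced for equal times. We further determine the largest possible number of mutually orthogonal stable states.

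## 1. Introduction

Stimulus-response (SR) theory describes conditioning as an event that either happens completely on a trial or does not happen at all (Estes, 1950; Suppes, 1960; Bower, 1961). Synaptic couplings, on the other hand, are usually modeled as changing gradually. Suppes, de Barros and Oas (2012) connected the two descriptions with a model in which a response is a phase-locked state of Kuramoto oscillators and a reinforcement drives the couplings by a Hebbian rule. Like Seliger et al. (2002), they required the reinforcement to last about one time constant of that rule or longer. Their analysis of the coded response then takes the couplings to have converged.

After one time constant, however, more than a third of the old couplings is still present. In a network that codes several phase relations, this remainder may support stable states of its own. In this article we ask how long one reinforcement must last to remove all of them, whatever was learned before.

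Hebbian oscillator networks have mostly been studied as associative memories, where several stable states are wanted (Noest, 1988; Aoyagi, 1995; Nishikawa et al., 2004). The case of two binary memories has been analyzed in detail (Li et al., 2025), and specially designed sparse networks have exponentially many attractors (Ogranovich et al., 2026). Memories with decaying weights go back to work on the Hopfield model (Mézard et al., 1986).

The closest mathematical results come from optimization. Rakoto Endor and Waldspurger (2024) and McRae (2025) exclude rival states when a certificate of optimality is available and has a small condition number. For real positive semidefinite couplings, Wang and Xia (2026) prove a sharp matrix inequality that holds at every stable state. They show that rank two permits only globally optimal stable states, while rank three permits a nonoptimal one.

We work with identical oscillators, zero initial couplings and strong reinforcement. Combining the Hermitian form of Wang and Xia's inequality with a comparison of traces, we obtain exact critical durations, with no bound on the rank and no prior knowledge of the optimal state. Our main construction then shows that the transition is abrupt. At $\ln3$ time constants there is one stable state. At any shorter duration, two patterns suffice to produce a number of attractors that grows without bound with the size of the network. We know of no earlier result of this kind for two Hebbian patterns.

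Section 2 recalls what SR theory asks of a reinforcement, and Section 3 describes the model informally. Section 4 gives the equations and the theorems. Section 5 applies them to the published parameter values. All proofs are in the Appendix.

## 2. Stimulus-Response Theory

We consider one stimulus, sampled on every trial. A trial consists of a response followed by a reinforcement, which is effective with probability $\theta$. Two features of the theory concern us.

**All-or-none conditioning.** An effective reinforcement centers later responses on the reinforced one. An ineffective reinforcement changes nothing.

**Independence of path.** The state of conditioning reached in this way does not depend on earlier trials.

A mechanism with gradually decaying couplings cannot be independent of path at the level of the couplings. It may still be so, exactly or approximately, at the level of responses. For this we need every history to leave just one stable response, and we need that response to lie near the reinforced one.

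## 3. Model Overview

A *pattern* assigns a phase to each of $n$ oscillators. We write it as a vector $x\in\mathbb C^n$ with $x_j=e^{\mathrm i\varphi_j}$, and we identify patterns that differ by a common rotation. The *overlap* of $x$ and $u$ is $|u^*x|/n$, where $*$ denotes conjugate transpose.

**Response.** At the start of a trial the phases are reset at random, according to a distribution with a density. They then evolve with the couplings held fixed. We take the response to be the limiting pattern.

**Reinforcement.** An effective reinforcement forces the phases into a prescribed pattern, and the couplings relax toward the values that code it.

The original model has one stimulus oscillator and two response oscillators driven in antiphase. A response with $R$ components is coded in the same way by
$$(1,\;e^{\mathrm i\delta_1},-e^{\mathrm i\delta_1},\;\dots,\;e^{\mathrm i\delta_R},-e^{\mathrm i\delta_R}).$$
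We call such patterns *paired*. Patterns with entries $\pm1$ are *binary*, and they correspond to two-response experiments. Unless we say otherwise, all patterns are allowed.

## 4. Oscillator Model for One-Trial Conditioning

### 4.1. Dynamics of Response and Reinforcement

Let $k^E_{jl}$ and $k^I_{jl}$ be the excitatory and inhibitory couplings, let $\alpha$ be their saturation strength, and put $K_{jl}=(k^E_{jl}+\mathrm ik^I_{jl})/\alpha$. During a response,
$$\dot\varphi_j=\omega_0-\sum_l\left[k^E_{jl}\sin(\varphi_j-\varphi_l)-k^I_{jl}\cos(\varphi_j-\varphi_l)\right]=\omega_0+\alpha\operatorname{Im}\big(\bar x_j(Kx)_j\big).\tag{1}$$
We choose the sign of the inhibitory term so that the reinforced pattern is reproduced. The other sign replaces every state by its mirror image. During an effective reinforcement, the learning equations of Suppes et al. (2012) take the form
$$\dot K=\epsilon_0\,(xx^*-K).\tag{2}$$
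The diagonal of $K$ has no effect on (1) and is kept for convenience. We make two assumptions.

**A1.** The couplings are zero before the first trial and change only during effective reinforcements.

**A2.** During an effective reinforcement of the pattern $u$, we have $x(t)=e^{\mathrm i\omega_et}u$.

Assumption A2 is the limit of strong forcing. We relax it in Section 5.

A *history* is any finite sequence of effective reinforcements, with arbitrary patterns and durations. Suppose that a history is followed by one reinforcement of $z$ lasting $\Delta t_e$, and put
$$\lambda=e^{-\epsilon_0\Delta t_e}\in(0,1),\qquad a=1-\lambda.$$
Solving (2) gives
$$K=a\,zz^*+B,\qquad B\succeq0,\qquad B_{jj}=b<\lambda\ \text{ for all }j,\tag{3}$$
where $\succeq$ is the positive semidefinite order. For example, if the history consists of $N$ reinforcements of $u$, each lasting $\Delta t_e$, then
$$K=a\,(zz^*+\kappa\,uu^*),\qquad\kappa=\lambda+\lambda^2+\dots+\lambda^N.\tag{4}$$

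In the frame rotating at $\omega_0$, equation (1) is gradient ascent of
$$H(x)=\tfrac\alpha2\,x^*Kx.$$
A *stable state* is a local maximum of $H$, and an *attractor* is a strict local maximum, always modulo rotation. For analytic gradient flows these notions coincide with Lyapunov stability and asymptotic stability, respectively (Absil and Kurdyka, 2006). We call the network *monostable* if it has exactly one stable state, and this state is exponentially stable and attracts almost every initial condition.

### 4.2. Continuum of Responses

**Theorem 1.** *Assume A1 and A2.*

*(i) If $\epsilon_0\Delta t_e\ge\ln3$, the network is monostable for every $n$, every $z$ and every history. Its stable state $x$, rotated so that $z^*x>0$, satisfies*
$$|\arg(x_j\bar z_j)|<\arcsin\frac{\lambda}{1-\lambda}\qquad\text{for every }j.\tag{5}$$
*No smaller bound holds for all $n$ and all histories.*

*(ii) If $\epsilon_0\Delta t_e<\ln3$, then for every $n\ge3$ and every $z$, some history of the form (4) leaves an attractor orthogonal to $z$.*

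One might expect that slightly below the critical duration only a few rival responses can appear, particularly when only one other pattern has ever been reinforced. This is not so.

**Theorem 2.** *Assume A1 and A2, and let $\epsilon_0\Delta t_e<\ln3$. There are $N$, $n_0$ and $\gamma>0$, depending only on $\lambda$, with the following property. For every $n\ge n_0$ and every $z$, there is a pattern $u$ for which the couplings (4) have at least $\gamma\sqrt n$ attractors, each with a larger overlap with $u$ than with $z$. If $z$ is paired, $u$ can be chosen paired.*

These attractors do not cluster at one state. The proof shows that their ratios $z^*x/u^*x$ fill a real interval independent of $n$, with gaps $O(n^{-1/2})$. The idea is to find a distribution of phase differences between $u$ and $z$ for which an infinite network has a perfectly level ridge. A finite network can follow this ridge closely enough for many separate maxima to be placed along it.

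### 4.3. Two-Response Models

With binary patterns a shorter reinforcement suffices, and the response is exact.

**Theorem 3.** *Assume A1 and A2, let $n\ge2$, and let all reinforced patterns be binary. If $\epsilon_0\Delta t_e\ge\ln2$, then after every history the network is monostable and its stable state is $z$. If $\epsilon_0\Delta t_e<\ln2$, some history of the form (4) leaves $z$ unstable.*

When $\lambda\le1/2$, every coupling has the sign that favors $z$, so $z$ clearly maximizes $H$. Couplings of the right sign can nevertheless support other stable states, such as twisted states on a ring. The theorem says that no binary history produces any.

### 4.4. Responses That Survive a Short Reinforcement

Although the number of attractors is unbounded below the critical duration, the number of entirely different responses is not.

**Theorem 4.** *Assume A1 and A2. If $M$ mutually orthogonal patterns are stable states of (3), then*
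$$M<\frac{1+\lambda}{1-\lambda}=\coth\frac{\epsilon_0\Delta t_e}{2}.\tag{6}$$
*Conversely, if a positive integer $M$ satisfies (6) and $n\ge2^M$, some history with suitably chosen durations leaves $M$ mutually orthogonal attractors.*

The preceding theorems concern the least favorable history. Under noncontingent uniform reinforcement, a large network retains the patterns whose weights have decayed by less than one half, and loses those whose weights have decayed by more.

**Theorem 5.** *Assume A1 and A2, and fix $N\ge1$. Let $u^N,\dots,u^1,u^0$ be reinforced in this order, each for time $\Delta t_e$, with all phases independent and uniform. Almost surely, as $n\to\infty$:*

*(i) if $k\epsilon_0\Delta t_e<\ln2$, there are stable states whose overlap with $u^k$ tends to one;*

*(ii) if $k\epsilon_0\Delta t_e>\ln2$, the overlap with $u^k$ tends to zero uniformly over all stable states;*

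*(iii) if $\epsilon_0\Delta t_e>\ln2$, the network is monostable for all large $n$.*

## 5. Comparison with the Published Parameter Values

Suppes et al. (2012) require $\epsilon_0\Delta t_e>1$ and use $\epsilon_0=3\ \mathrm s^{-1}$. Table 1 lists the durations that correspond to this rate.

*Table 1. Reinforcement times for $\epsilon_0=3\ \mathrm s^{-1}$.*

| | $\epsilon_0\Delta t_e$ | $\Delta t_e$ |
|---|---|---|
| Critical value in Theorems 3 and 5 | $\ln2$ | 231 ms |
| Published lower bound | $1$ | 333 ms |
| Critical value in Theorems 1 and 2 | $\ln3$ | 366 ms |
| Value used in the published simulations | $1.2$ | 400 ms |

For two-response experiments the published bound is more than enough. By Theorem 3, the limiting responses then obey both principles of Section 2 exactly.

For continuous responses with many components the published bound is not enough, since Theorem 2 applies between 333 and 366 ms. The value actually used lies above the threshold. At 400 ms the network is monostable at every size, and (5) limits the effect of the whole past to less than $26^\circ$ on each oscillator.

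Monostability does not require perfect forcing. Suppose the phases behave arbitrarily during earlier reinforcements, and stay within an angle $\delta<\pi/2$ of $e^{\mathrm i\omega_et}z$ during the last one. We show in Section A.3 that the network is monostable whenever
$$(1-\lambda)\cos^2\delta\ge\tfrac23.\tag{7}$$
At 400 ms this allows $\delta=12^\circ$.

## 6. Conclusions and Final Remarks

Under A1 and A2, gradual Hebbian change removes every rival response after a finite time that does not grow with the size of the network or the length of its history. That time is $\ln3$ time constants for arbitrary patterns and $\ln2$ for binary ones. For arbitrary patterns, any shorter time allows unboundedly many rivals.

Our theorems concern limiting responses and do not describe the smearing produced by a finite response time. They also leave out unequal natural frequencies and the small random initial couplings of the original simulations. The attractors of Theorem 2 are separated by barriers that become very small as $n$ grows, so with noise we would expect slow wandering along the ridge. We do not know whether $\sqrt n$ is the largest possible order of their number.

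## Appendix A. Properties of the Oscillator Model

Sections A.1 and A.2 give criteria for monostability and for the existence of attractors. Section A.3 uses them to prove Theorems 1, 3 and 4. Sections A.4–A.6 prove Theorem 2, and Section A.7 proves Theorem 5.

Multiplying all patterns entrywise by one fixed pattern preserves the dynamics and the overlaps. In examples we may therefore take $z=\mathbf 1$, the vector of ones.

### A.1. Stability of Fixed Points

Call $x$ a *second-order point* if it is a critical point of $H$ with negative semidefinite Hessian. Every stable state is one.

We use two standard facts about analytic gradient ascent on a compact manifold. Every trajectory converges to a critical point, by Łojasiewicz's theorem. The initial conditions that converge to critical points having a positive Hessian eigenvalue form a null set (see Geshkovski et al., 2025, for both). So the network is monostable if every second-order point is the unique maximizer of $H$ and has a nondegenerate Hessian modulo rotation.

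Let $K\succeq ww^*$ with every $w_j\ne0$, and let $x$ be a second-order point. By (1), the numbers $d_j=\bar x_j(Kx)_j$ are real. Put $D=\operatorname{diag}(d)$ and $X=\operatorname{diag}(x)$, so that $Kx=Dx$ and $\operatorname{tr}D=x^*Kx$. Differentiating $H$ twice in a direction $\eta\in\mathbb R^n$ gives
$$(X\eta)^*(K-D)(X\eta)\le0.\tag{A.1}$$
Coordinate directions give $d_j\ge K_{jj}>0$. Define
$$A=D^{-1/2}X^*KXD^{-1/2},\qquad\xi=\frac{D^{1/2}\mathbf 1}{\sqrt{\operatorname{tr}D}},\qquad y=D^{-1/2}X^*w.$$
Then $\|\xi\|=1$ and $A\xi=\xi$. Condition (A.1) says that $A+\bar A\preceq2I$. Since $\bar A\succeq0$,
$$yy^*\preceq A\preceq2I.\tag{A.2}$$
The upper bound is the Hermitian form of the inequality of Wang and Xia (2026), who also count eigenvalues of this normalized matrix. McRae (2025) uses the same normalization.

**Lemma 1.** *(a) If $1$ is the largest eigenvalue of $A$ and is simple, then $x$ is the unique maximizer of $H$, and its Hessian is nondegenerate modulo rotation.*

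*(b) Put $t=|\xi^*y|^2$. If $\sigma\ge0$ bounds the eigenvalues of $A$ on $\xi^\perp$, then $\|y\|^2\le t+\sigma(1-t)$.*

*Proof.* (a) The matrix $D-K$ is positive semidefinite with kernel $\mathbb Cx$. Hence every pattern $x'$ satisfies $x'^*Kx'\le\operatorname{tr}D=x^*Kx$, with equality only for multiples of $x$. Likewise, equality in (A.1) forces $\eta$ to be constant.

(b) Write $y=c\xi+y'$ with $y'\perp\xi$. Put $v=\sigma c\xi+y'$ and $S=y^*v=\sigma t+\|y'\|^2$. Then
$$S^2\le v^*Av\le\sigma^2t+\sigma\|y'\|^2=\sigma S.$$
So $S\le\sigma$, which is the claim. ∎

**Lemma 2.** *Let $K\succeq ww^*$. The network is monostable if $|w_j|^2>\frac23K_{jj}$ for all $j$. If $K$ is real, it is enough that $|w_j|^2>\frac12K_{jj}$ for all $j$.*

*Proof.* Let $x$ be a second-order point. Let $\sigma_1$ be the largest eigenvalue of $A$ and $\Sigma$ the sum of the others, all of which are nonnegative. By (A.2),
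$$2\ge\sigma_1\ge\|y\|^2=\sum_j\frac{|w_j|^2}{d_j},\qquad\sigma_1+\Sigma=\operatorname{tr}A=\sum_j\frac{K_{jj}}{d_j}.$$
The two sums can be compared term by term, whatever the $d_j$ are.

Under the first hypothesis we get $\Sigma<\sigma_1/2\le1$. The eigenvalue $1$ must therefore be the largest one and be simple, and Lemma 1(a) applies.

Under the second we get $\Sigma<\sigma_1\le2$. The eigenvalue $1$ is again simple, for otherwise either $\sigma_1=1\le\Sigma$, or $\sigma_1>1$ and $\Sigma\ge2$. Since $K$ is real, both $x$ and $\bar x$ lie in the one-dimensional kernel of $D-K$. So $x$ is a multiple of a real vector, and $A$ is real. Now (A.1) gives $A\preceq I$, and Lemma 1(a) applies. ∎

For the couplings (3) we take $w=\sqrt a\,z$. With $\tau=\operatorname{tr}A$ and $a'=a/(a+b)>a$, this gives
$$t=\frac{a|z^*x|^2}{x^*Kx},\qquad\|y\|^2=a'\tau=a\sum_j\frac1{d_j}.$$
The Cauchy–Schwarz inequality and Lemma 1(b) with $\sigma=2$ show that every second-order point satisfies
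$$\frac{an^2}{x^*Kx}\le a\sum_j\frac1{d_j}=a'\tau\le2-t.\tag{A.3}$$

### A.2. Reduction to the Overlaps

Let $K=\sum_kp_ku^k(u^k)^*=VV^*$, where $V$ has columns $\sqrt{p_k}\,u^k$. Let $U=(u^k_j)_k$, with the index $j$ chosen uniformly at random. On complex projective space define
$$\Phi(v)=\frac{\mathbb E\left|\sum_k\sqrt{p_k}\,v_kU_k\right|}{\|v\|}=\frac{\|Vv\|_1}{n\|v\|}.\tag{A.4}$$
This reduction is standard for global maxima of low-rank forms (see, e.g., Stevens et al., 2026). We need it for local maxima.

**Lemma 3.** *Let $v$ be a local maximum of $\Phi$ such that $Vv$ has no zero entry. Then $x_j=(Vv)_j/|(Vv)_j|$ defines a stable state, and $V^*x$ is a nonzero multiple of $v$. If the maximum is strict, $x$ is an attractor.*

*Proof.* For every $v'$ we have $|x^*Vv'|/\|v'\|\le n\Phi(v')$, with equality at $v$. So $v$ is a local maximum of the left side, with positive value. The square of the left side is the Rayleigh quotient of the rank-one matrix $(V^*x)(V^*x)^*$. It follows that $V^*x$ is a multiple of $v$ and that $\|V^*x\|=n\Phi(v)$.

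For a pattern $x'$ near $x$, the point $v'=V^*x'$ is projectively near $v$, and
$$\|V^*x'\|=\frac{x'^*Vv'}{\|v'\|}\le n\Phi(v')\le n\Phi(v)=\|V^*x\|.$$
Thus $H(x')\le H(x)$. If the maximum is strict, equality forces $v'$ to be a multiple of $v$ and $x'$ to have the phases of $Vv'$. Then $x'$ is a rotation of $x$. ∎

**Lemma 4.** *Let $U$ be any random vector with entries of modulus one, and define $\Phi$ by the first expression in (A.4). Fix $k$, put $W_l=U_l\bar U_k$, and suppose that for all $l,l'\ne k$*
$$\mathbb EW_l=0,\qquad\mathbb EW_lW_{l'}=0,\qquad\mathbb EW_l\bar W_{l'}=\delta_{ll'}.$$
*If $p_l<2p_k$ for all $l$, the $k$th coordinate vector is a strict local maximum of $\Phi$.*

*Proof.* Normalize $v_k=1$ and use $|1+Z|=1+\operatorname{Re}Z+\frac12(\operatorname{Im}Z)^2+O(|Z|^3)$. Up to terms of third order,
$$\Phi(v)=\sqrt{p_k}\Big[1+\sum_{l\ne k}\Big(\frac{p_l}{4p_k}-\frac12\Big)|v_l|^2\Big].\qquad∎$$

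### A.3. Critical Durations

*Proof of Theorem 1.* (i) Here $a\ge2/3$ and $K_{jj}=a+b<1$, so Lemma 2 gives monostability. Its proof also gives $1\le\tau<3/2$ at the stable state. Lemma 1(b) with $\sigma=\tau-1$ rearranges to
$$\tau\,(a'-\tfrac12)\le(2-\tau)(t-\tfrac12).$$
Since $\tau\ge2-\tau>0$ and $a'>1/2$, we obtain $t\ge a'$. Equivalently, $x^*Bx\le b|z^*x|^2$. Hence
$$|(Bx)_j|\le\sqrt{B_{jj}\,x^*Bx}\le b|z^*x|.$$
But $d_jx_j=a(z^*x)z_j+(Bx)_j$ with $d_j>0$. When $z^*x>0$, the angle between $x_j$ and $z_j$ is therefore at most $\arcsin(b/a)$, which proves (5).

For sharpness, take $z=\mathbf 1$ and $B=buu^*$ with $u=(e^{\mathrm i\psi},1,\dots,1)$. Every term of $H$ is maximized when $x_2=\dots=x_n=1$ and $\arg x_1=\arg(a+be^{\mathrm i\psi})$. For suitable $\psi$ this angle is $\arcsin(b/a)$. Now let $n\to\infty$ and $b\to\lambda$.

(ii) Since $\lambda>1/3$, there is a least $N$ for which $\kappa>1/2$ in (4). If $N=1$, then $\kappa=\lambda<1$. Otherwise $\lambda\le1/2$ and $\kappa<\lambda/(1-\lambda)\le1$. In both cases
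$$\tfrac12<\kappa<1.\tag{A.5}$$
Take $z=\mathbf 1$ and $u_j=e^{2\pi\mathrm ij/n}$. For $n\ge3$ both $\sum u_j$ and $\sum u_j^2$ vanish, so $u$ is orthogonal to $z$, and Lemmas 3 and 4 show that both are attractors. This is a complex analogue of the real examples of Rakoto Endor and Waldspurger (2024) and Wang and Xia (2026). ∎

*Proof of criterion (7).* Put $\tilde x(t)=e^{-\mathrm i\omega_et}x(t)$. Equation (2) gives $K=\lambda K_{\rm old}+a\langle\tilde x\tilde x^*\rangle$, where the brackets denote an exponentially weighted average over the last reinforcement. We still have $K_{\rm old}\succeq0$ and $K_{jj}<1$. Covariance matrices are positive semidefinite, so $K\succeq ww^*$ for $w=\sqrt a\,\langle\tilde x\rangle$. Since $|w_j|^2\ge a\cos^2\delta\ge2/3$, Lemma 2 applies. ∎

*Proof of Theorem 3.* If $\lambda\le1/2$, then $K$ is real and $a>b$, so Lemma 2 gives monostability. Moreover $K_{jl}z_jz_l\ge a-b>0$ for all $j,l$, so $z$ maximizes $H$ and is the stable state.

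If $\lambda>1/2$, choose a binary $u\ne\pm z$ and take $N$ so large that $\kappa>1$ in (4). The same argument with $u$ in place of $z$ shows that $u$ is the only stable state. ∎

*Proof of Theorem 4.* By (A.3), every stable state satisfies
$$an^2\le(2-t)\,x^*Kx=a|z^*x|^2+2x^*Bx.$$
Sum this over $M$ orthogonal states, each of squared norm $n$. Bessel's inequality gives $\sum|z^*x|^2\le n^2$, and $\sum x^*Bx\le n\operatorname{tr}B=n^2b$. Thus $M\le1+2b/a$, which implies (6).

For the converse, the empty history handles $M=1$. For $M\ge2$, inequality (6) lets us choose
$$a/2<p<\min\{a,\ \lambda/(M-1)\}.$$
Put $u^k_j=\exp(2\pi\mathrm i\,2^kj/n)$ for $0\le k<M$, with $z=u^0$. Before the final reinforcement, reinforce $u^{M-1},\dots,u^1$ in this order, giving $u^k$ the duration
$$\epsilon_0^{-1}\ln\frac{\lambda-(k-1)p}{\lambda-kp}.$$
The resulting weights are $p_0=a$ and $p_1=\dots=p_{M-1}=p$, so each is less than twice any other. For $l,l'\ne k$, the integers $2^l-2^k$ and $2^l+2^{l'}-2^{k+1}$ are nonzero and smaller than $n$ in absolute value. Hence the patterns are orthogonal and Lemma 4 applies for every $k$. By Lemma 3, each $u^k$ is an attractor. ∎

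### A.4. A Level Ridge

Fix $N$ and $\kappa$ as in (A.5), and take $z=\mathbf 1$ in (4). At the point $v=(-\sqrt\kappa\,q,\,1)$ we have $\Phi(v)=\sqrt{a\kappa}\,F(q)$, where
$$F(q)=\frac{G(q)}{\sqrt{1+\kappa|q|^2}},\qquad G(q)=\frac1n\sum_j|u_j-q|.$$
By Lemma 3, each strict local maximum $q$ of $F$ in the open unit disc gives an attractor $x$ with
$$z^*x/u^*x=-\kappa q.\tag{A.6}$$
Distinct maxima give distinct attractors, and each has a larger overlap with $u$ than with $z$.

For real $s$ we have $|u_j-s|=R_s(\operatorname{Re}u_j)$, where
$$R_s(c)=\sqrt{1-2sc+s^2}.$$
We first find a distribution of the real parts $\operatorname{Re}u_j$ that makes $F$ constant on the real diameter.

**Lemma 5.** *There is a probability measure $\mu=f(c)\,dc+\frac\zeta2(\delta_1+\delta_{-1})$ on $[-1,1]$, with $\zeta>0$ and $f\ge\beta$ for some $\beta>0$, such that for $-1<s<1$*
$$\int R_s\,d\mu=\sqrt{1+\kappa s^2},\qquad\int\frac{d\mu}{R_s}=\frac{1-\kappa s^2}{(1-s^2)\sqrt{1+\kappa s^2}}.\tag{A.7}$$

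*Proof.* We pass to five dimensions, a device from axially symmetric potential theory (Weinstein, 1953). For $Y\in\mathbb R^5$ let $g(Y)=|Y|+Y_1$. Then $|\nabla g|^2=2g/|Y|$ and $\Delta g=4/|Y|$. Wherever $g>0$,
$$\Delta(1/g)=-\frac{\Delta g}{g^2}+\frac{2|\nabla g|^2}{g^3}=0.$$
Therefore
$$h_s(Y)=\frac{s^2}{|\mathbf e_1-sY|+1-sY_1}$$
is harmonic near the closed unit ball.

On the unit sphere write $c=Y_1$. There $|\mathbf e_1-sY|=R_s(c)$ and $R_s(c)^2-(1-sc)^2=s^2(1-c^2)$. So for $|c|<1$,
$$h_s(Y)=\frac{R_s(c)-1+sc}{1-c^2},\qquad\text{while}\qquad h_s(\sqrt\kappa\,\mathbf e_2)=\frac{\sqrt{1+\kappa s^2}-1}{\kappa}.$$

The Poisson kernel at the interior point $\sqrt\kappa\,\mathbf e_2$ lies between two positive constants and is even in $Y_1$. Under the uniform distribution on the sphere, $Y_1$ has density $\frac34(1-c^2)$. Under harmonic measure it therefore has density $(1-c^2)f(c)/\kappa$, where $f$ is even and lies between two positive constants. Poisson's formula gives
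$$\sqrt{1+\kappa s^2}=\int R_s\,f\,dc+\zeta,\qquad\zeta=1-\int f\,dc.$$
Since $R_s(1)+R_s(-1)=2$, this is the first identity in (A.7).

The operator $1-2s\,\partial_s$ sends $R_s$ to $(1-s^2)/R_s$. Applying it, we find
$$\frac{1-\kappa s^2}{\sqrt{1+\kappa s^2}}=(1-s^2)\int\frac{f\,dc}{R_s}+\zeta,$$
which is the second identity. Finally, $\int_{-1}^1dc/R_s=2$ and $f$ is bounded. Letting $s\to1$ gives $\zeta=(1-\kappa)/\sqrt{1+\kappa}>0$. ∎

### A.5. Finitely Many Oscillators

We must replace a measure by points of equal weight. The quadratic bound in the next lemma goes back to Bernstein (1937) for Lebesgue measure, and Kane (2015) gives general results of this type. We include a proof of the form we need.

The proof uses the Markov inequality of Hille et al. (1937). It states that, for an absolute constant $C_*$, every polynomial $P$ of degree at most $L$ satisfies $\int_{-1}^1|P'|\le C_*L^2\int_{-1}^1|P|$.

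**Lemma 6.** *Let $\nu\ge\beta'\,dc$ be a probability measure on $[-1,1]$, with $\beta'>0$. For every integer $J\ge C_*L^2/\beta'$ there are $c_1,\dots,c_J\in[-1,1]$ such that $\frac1J\sum_jP(c_j)=\int P\,d\nu$ for all $P$ of degree at most $L$.*

*Proof.* Let $\mathcal G$ be the set of real measurable functions $g$ on $[-1,1]$ with $|g|\le\beta'$ and $\int g=0$. It is convex, and it is compact and metrizable in the weak topology of $L^2$. For $g\in\mathcal G$, let $Q_g$ be the quantile function of the probability measure $\nu+g\,dc$. Put
$$c_j(g)=J\int_{(j-1)/J}^{j/J}Q_g,\qquad E_g(P)=\int P\,d\nu+\int Pg\,dc-\frac1J\sum_jP(c_j(g)).$$
Weak convergence in $\mathcal G$ implies pointwise convergence of the distribution functions, and hence almost everywhere convergence of the quantile functions. So $c_j(g)$ and $E_g(P)$ are continuous in $g$.

Let $I_j$ be the smallest closed interval containing the values of $Q_g$ on $((j-1)/J,\,j/J)$. It contains $c_j(g)$, and the $I_j$ have disjoint interiors. Since $\int P\,d\nu+\int Pg\,dc=\int_0^1P\circ Q_g$, we get
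$$|E_g(P)|\le\frac1J\sum_j\int_{I_j}|P'|\le\frac{C_*L^2}{J}\int|P|\le\beta'\int|P|.$$

By the Hahn–Banach theorem there is $\tilde g$ with $|\tilde g|\le\beta'$ and $\int P\tilde g=E_g(P)$ for all $P$ of degree at most $L$. Taking $P=1$ shows that $\tilde g\in\mathcal G$. The correspondence sending $g$ to the set of all such $\tilde g$ has nonempty convex values and a closed graph. Such a correspondence on a compact convex subset of a locally convex space has a fixed point (Glicksberg, 1952). At a fixed point, the equation $\int Pg=E_g(P)$ is the required identity. ∎

### A.6. Proof of Theorem 2

By (A.5) we may fix $r\in(0,1)$ with
$$r^2<\frac{2\kappa-1}{\kappa(2-\kappa)},\tag{A.8}$$
and a positive integer $\Lambda$ with $r^\Lambda\le r/8$. Write $n=4J+\ell$ with $0\le\ell\le3$. Let $m$ be the largest odd integer with $J\ge2C_*(\Lambda m)^2/\beta$, and put $L=\Lambda m$. Then $m$ is of order $\sqrt n$, with constants depending only on $\lambda$. Throughout, $n$ is large.

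**Step 1: making the ridge oscillate.** Let $P_k$ be the Legendre polynomials. We use the classical expansion (Szegő, 1975, Section 4.7)
$$R_s(c)=1-cs+\sum_{k\ge2}C_k(c)s^k,\qquad C_k=\frac{P_{k-2}-P_k}{2k-1}=\frac{(1-c^2)P'_{k-1}}{k(k-1)}.$$
For $k,l\ge2$ we have $|C_k|\le1$ and $|P'_{k-1}|\le k^2/2$ on $[-1,1]$, together with $C_k(\pm1)=0$ and
$$\int_{-1}^1C_kP'_{l-1}\,dc=\frac{2\delta_{kl}}{2k-1}.$$

Let $T_m$ be the Chebyshev polynomial. Since $m$ is odd, $T_m(0)=0$, and we may write
$$e(s)=(r/4)^m\,T_m(s/r)=\sum_{k=1}^me_ks^k.$$
The Chebyshev recurrence shows that the absolute values of the coefficients of $T_m$ sum to at most $3^m$. Hence $\sum|e_k|\le(3/4)^m$.

Define a signed measure
$$\chi=\sum_{k=2}^m(k-\tfrac12)\,e_kP'_{k-1}(c)\,dc+\chi_+\delta_1+\chi_-\delta_{-1},$$
where $\chi_\pm$ are determined by $\int d\chi=0$ and $\int c\,d\chi=-e_1$. The relations above give $\int R_s\,d\chi=e(s)$. They also show that the density and the atoms of $\chi$ are $O(m^3(3/4)^m)$.

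Consequently $\nu=\mu+\chi$ is a probability measure with density at least $\beta/2$ and an atom of mass at least $\zeta/4$ at $1$. It satisfies
$$\int R_s\,d\nu=\sqrt{1+\kappa s^2}+e(s).$$

**Step 2: choosing the pattern.** Apply Lemma 6, with $\beta'=\beta/2$, to the probability measure $\frac n{4J}\big(\nu-\frac\ell n\delta_1\big)$. Let $u$ have $\ell$ entries equal to $1$ and, for each node $c_j$, two entries equal to each of $c_j\pm\mathrm i\sqrt{1-c_j^2}$.

The distribution $\nu_n$ of the real parts of these entries agrees with $\nu$ on polynomials of degree at most $L$. So for $|s|\le r$,
$$\left|G(s)-\sqrt{1+\kappa s^2}-e(s)\right|\le2\sum_{k>L}r^k\le\frac{2(r/8)^m}{1-r}<(r/4)^m.\tag{A.9}$$
Every fixed moment of $\nu_n$ tends to that of $\mu$, so $\nu_n\to\mu$ weakly.

**Step 3: maxima along the ridge.** At $s_l=r\cos(l\pi/m)$, for $0\le l\le m$, we have $e(s_l)=(-1)^l(r/4)^m$. By (A.9), $F(s_l)-1$ has the sign $(-1)^l$. For each even $l$ with $2\le l\le m-1$, the restriction of $F$ to the real axis therefore has a local maximum in $(s_{l+1},s_{l-1})$. These $(m-1)/2$ intervals are disjoint. The maxima are strict along the axis, because the restriction is analytic and nonconstant on $(-1,1)$.

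**Step 4: stability across the ridge.** Write $q=s+\mathrm i\eta$. The entries of $u$ are symmetric under conjugation, so $F$ is even in $\eta$. The planar Laplacian of $|u_j-q|$ is $1/|u_j-q|$. On the real axis this gives
$$\partial_\eta^2F(s)=\frac{\int\left(R_s^{-1}-\partial_s^2R_s\right)d\nu_n}{(1+\kappa s^2)^{1/2}}-\frac{\kappa\int R_s\,d\nu_n}{(1+\kappa s^2)^{3/2}}.$$
The integrands are jointly continuous for $|s|\le r$ and $|c|\le1$. So this expression converges, uniformly on $[-r,r]$, to its value for $\mu$. By (A.7), that value is
$$\frac{1-\kappa s^2}{(1-s^2)(1+\kappa s^2)}-\frac\kappa{(1+\kappa s^2)^2}-\frac\kappa{1+\kappa s^2}=\frac{1-2\kappa+\kappa(2-\kappa)s^2}{(1-s^2)(1+\kappa s^2)^2},$$
which is negative on $[-r,r]$ by (A.8).

For large $n$ we thus have $F(s+\mathrm i\eta)<F(s)$ whenever $|s|\le r$ and $\eta\ne0$ is small. The maxima of Step 3 are therefore strict local maxima in the disc.

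By (A.6) they give $(m-1)/2\ge\gamma\sqrt n$ distinct attractors. Their ratios $z^*x/u^*x$ fill $[-\kappa r,\kappa r]$ with gaps $O(1/m)$. If $n$ is odd, the entries of $u$ can be ordered as a single $1$ followed by equal pairs. The entrywise product of this pattern with a paired $z$ is again paired. ∎

### A.7. Proof of Theorem 5

Here $p_k=a\lambda^k$. Almost surely, the empirical distribution of the vectors $(u^0_j,\dots,u^N_j)$ converges weakly to the uniform distribution on the torus. We work on this event, and $U$ now denotes a uniform point of that torus.

(i) The functions (A.4) are uniformly Lipschitz on the unit sphere, so they converge uniformly to the function $\Phi$ defined by $U$. If $\lambda^k>1/2$, Lemma 4 shows that the $k$th coordinate vector is a strict local maximum of this limit. The finite-$n$ functions therefore have local maxima converging to it. Lemma 3 turns these into stable states whose overlap with $u^k$ tends to one.

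(ii) We prove the claim for all second-order points. By compactness, it suffices to consider a sequence of them, with $n\to\infty$, along which each $\rho_l^{(n)}=(u^l)^*x/n$ has a limit $\rho_l$. We show that $\rho_k\ne0$ implies $\lambda^k\ge1/2$.

Put $h=\sum_lp_l\rho_lU_l$. We have $d_jx_j=n\sum_lp_l\rho_l^{(n)}u^l_j$, and (A.3) gives $a\sum_j1/d_j\le2$. Passing to the limit yields $a\,\mathbb E(|h|+\varepsilon)^{-1}\le2$ for every $\varepsilon>0$. Hence
$$\mathbb E\,|h|^{-1}\le2/a.$$
In particular, the zero set of $h$ is closed and has measure zero. We may therefore pass to the limit in the definition of $\rho_k^{(n)}$, obtaining $\rho_k=\mathbb E[\bar U_kh/|h|]$.

Suppose $\rho_k\ne0$. Write $h=h'+cW$, where $c=p_k|\rho_k|$ and $W=U_k\rho_k/|\rho_k|$ is uniform and independent of $h'$. With $Z=\operatorname{Re}(\bar Wh')$,
$$|\rho_k|=\mathbb E\frac{Z}{\sqrt{|h'|^2+c^2+2cZ}}+c\,\mathbb E\frac1{|h|}.$$
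Pairing $W$ with $-W$ shows that the first term is nonpositive. Thus $|\rho_k|\le2c/a=2\lambda^k|\rho_k|$, and $\lambda^k\ge1/2$.

(iii) Let $\lambda<1/2$. By the proof of (ii), $x^*Bx=o(n^2)$ uniformly over second-order points, while (A.3) gives $x^*Kx\ge an^2/2$. So $t\to1$ uniformly. Since $a'>a>1/2$, inequality (A.3) now gives $\tau<2$ for large $n$. The eigenvalues of $A$ on $\xi^\perp$ then sum to less than one, and Lemma 1(a) applies to every second-order point. ∎
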